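# Near-Optimality Theorems for Competitive Learning with VLRPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study simple competitive learning (the Kohonen algorithm without neighbors, or online $k$-means) with $N$ units, when the inputs have a positive Lipschitz density on a box. For inputs in the plane, we prove that every local minimum of the distortion is within a constant factor of the global minimum. The constant depends on the box and the density, but not on $N$. The algorithm itself, with no added noise, attains this bound in the limit from any distinct initial weights. It does so almost surely for the vanishing learning rate parameters (VLRPs) $n^{-\alpha}$, $1/2<\alpha<1$, and in probability for slower rates such as $\gamma/\log n$ with any $\gamma>0$. In dimension three and higher we obtain a weaker bound, by some negative power of $N$. The proofs rest on a new monotonicity formula for centroidal Voronoi tessellations and on Astala's area distortion theorem.

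**Keywords**—Competitive learning, Metastable states, Centroidal Voronoi tessellation, Monotonicity formula, Quasiconformal map, Vanishing learning rate parameters (VLRPs).

## 1. INTRODUCTION

Simple competitive learning is a stochastic gradient descent on the distortion, that is, the mean squared distance from an input to the nearest of $N$ units. Its convergence to the set of equilibria has been studied extensively [1–4], usually under the restrictions

$$\sum_n\eta(n)=\infty, \tag{I}$$

$$\sum_n\eta^2(n)<\infty \tag{II}$$

on the learning rate. These results do not tell us how good the limit is when there are many equilibria.

Feng and Tirozzi [1] addressed this difficulty. They obtained convergence when the distance to one equilibrium is a Lyapunov function, and observed that in general the algorithm risks ending in a useless local minimum. As a remedy they proposed logarithmic VLRPs, derived from a diffusion model with isotropic noise; see also [5]. The sampling noise of the actual algorithm, however, depends on the state, and such noise need not favor the global minimum [6]. We therefore go back to the question behind their proposal. How bad can the metastable states of the actual algorithm be?

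For inputs in $\mathbb R^M$, the minimal distortion is of order $N^{-2/M}$ [7], and global minimizers are evenly spread [8]. The proofs compare a minimizer with distant configurations, so they do not apply to local minima. On the line, log-concavity of the density makes the equilibrium unique [9]. In the plane, a continuum limit of the gradient flow has been analyzed near the hexagonal lattice [10]. Bounds for well-separated initial points are known in the related problem where all cells must have equal mass [11]. For general data, local search by swaps gives a constant factor, while the local minima of gradient methods can be arbitrarily bad [12]. To our knowledge, no bound of the optimal order was known for all local minima when $M\ge2$, even for the uniform distribution on a square.

We prove such a bound for every positive Lipschitz density on a rectangle. In Section 2 we show that, for a wide family of VLRPs, the algorithm ends no higher than the worst stable equilibrium. In Section 3.1 we show that stable equilibria have round cells. We then derive a monotonicity formula, which bounds their distortion by a negative power of $N$ on a box of any dimension.

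The sharp planar bound is proved in Section 3.2. The forces between the cells define a quasiconformal map, and counting the units amounts to integrating the power $-1/2$ of its Jacobian. Astala's theorem [13] controls this integral when the dilatation is less than 3. The geometry of the distortion produces exactly the same number 3, and stability makes the inequality strict.

## 2. A CONVERGENCE THEOREM

### 2.1. Notation and Results

Throughout, $\Omega\subset\mathbb R^M$, $M\ge2$, is a closed rectangular box, and $f$ is a Lipschitz probability density on $\Omega$ with $\min f>0$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B(x,r)$ for a ball. The letters $c,C$ denote positive constants.

Let $\mathcal W$ be the set of $w=(w_1,\dots,w_N)\in\Omega^N$ with distinct components. The Voronoi cells of $w\in\mathcal W$ are

$$\Pi_i=\Pi_i(w)=\{x\in\Omega:\ |x-w_i|\le|x-w_j|\text{ for all }j\}.$$

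Given independent inputs $\xi(n)$ with density $f$, rates $0<\eta(n)\le1$, and $w(0)\in\mathcal W$, the algorithm is

$$w_i(n+1)=w_i(n)+\eta(n)\,\mathbf 1_{\{\xi(n+1)\in\Pi_i(w(n))\}}\,\big(\xi(n+1)-w_i(n)\big). \tag{1}$$

Ties have probability zero and the winner moves inside its own cell, so $w(n)\in\mathcal W$ almost surely. The distortion and the mean field are

$$D(w)=\int_\Omega\min_i|x-w_i|^2f(x)\,dx,\qquad h_i(w)=\int_{\Pi_i}(x-w_i)f(x)\,dx.$$

By keeping the cells of $w$ fixed, we get

$$D(w+v)\le D(w)-2h(w)\cdot v+|v|^2. \tag{2}$$

The field $h$ is continuous on $\mathcal W$. When the units are interior to $\Omega$, the hyperplanes bounding a cell are distinct and move smoothly. There $h=-\frac12\nabla D$ is of class $C^1$, and the diagonal blocks of its symmetric derivative $h'$ are given by the classical formula [15,16]

$$\frac{\partial h_i}{\partial w_i}=-\Big(\int_{\Pi_i}f\Big)\mathrm{Id}+\sum_{j\ne i}\frac1{|w_i-w_j|}\int_{\Pi_i\cap\Pi_j}(x-w_i)(x-w_i)^{T}f\,dS. \tag{3}$$

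**DEFINITION 1.** *A point $w\in\mathcal W$ is an equilibrium if $h(w)=0$. It is stable if, in addition, $h'(w)$ has no positive eigenvalue. We denote by $D_N^+$ the supremum of $D$ over the stable equilibria.*

At an equilibrium each unit is the centroid of its cell, hence interior to $\Omega$. Every local minimum of $D$ on $\Omega^N$ is a stable equilibrium. Indeed, separating two coincident units lowers $D$, and by (2) so does a small move along $h\neq0$.

**LEMMA 2.** *If $w^k\in\mathcal W$ and $h(w^k)\to0$, then every cluster point of $(w^k)$ is an equilibrium. In particular, the equilibria form a compact set.*

PROOF. We may assume that $w^k$ converges, and we only have to exclude that several units tend to the same point $z$. For large $k$ their cells would cover a fixed neighborhood of $z$ in $\Omega$. Along a subsequence, one of them, say $i$, then has $|\Pi_i|\ge c$. Let $j$ be another one, and put $\nu=(w_i^k-w_j^k)/|w_i^k-w_j^k|$.

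On $\Pi_i$ we have $(x-w_i^k)\cdot\nu\ge-|w_i^k-w_j^k|/2$, and the right side tends to zero. A slab of small fixed width contains at most half of the volume of $\Pi_i$. Hence $\liminf h_i(w^k)\cdot\nu>0$, a contradiction. ∎

We use the following family of VLRPs:

$$\eta(n)\downarrow0,\qquad n^\alpha\eta(n)\text{ is eventually nondecreasing for some }\alpha\in(0,1). \tag{III}$$

Condition (III) implies (I). It holds for rates eventually equal to $\gamma n^{-\alpha}$, $0<\alpha<1$, or to $\gamma/\log n$, with any $\gamma>0$.

**THEOREM 3.** *Under (III), for every $N$ and every $w(0)\in\mathcal W$,*

$$\lim_{n\to\infty}E\big(D(w(n))-D_N^+\big)_+=0.$$

*If (II) also holds, then $D(w(n))$ converges almost surely to a limit not exceeding $D_N^+$.*

Avoidance of an individual unstable point is classical [17]. Here the equilibria may form continua, and we only use that $h$ is $C^1$ near them. From [18] we borrow the ideas of comparing two runs and of converting displacement into descent.

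PROOF. Fix $\epsilon>0$. In this proof only, constants may depend on $N$ and $\epsilon$. Write (1) as

$$w(k+1)=w(k)+\eta(k)\big(h(w(k))+\zeta(k+1)\big),$$

with bounded martingale differences $\zeta$.

*Step 1. Blocks.* For large $n$, put $\eta=\eta(n)$ and $L=\log(1/\eta)$. Let $n'$ be the first time with $\sum_{n\le k<n'}\eta(k)\ge L^3$. By (III), $\eta(2n)\ge\eta/2$, $n\eta\ge cn^{1-\alpha}$ and $L\le C\log n$. Thus $n'\le2n$, and $\eta/2\le\eta(k)\le\eta$ on the block $[n,n']$. We condition on $w(n)$ and set

$$G=\sum_{n\le k<n'}\eta(k)|h(w(k))|^2\le CL^3.$$

Summing (2) and using Doob's inequality, we find a random variable $T\ge0$ such that

$$D(w(n'))\le D(w(n))-2G+T,\qquad \max_{n\le k\le n'}D(w(k))\le D(w(n))+T,\qquad ET\le C(\eta L^3)^{1/2}. \tag{4}$$

The inequalities of Cauchy–Schwarz and Doob also give

$$E\max_{n\le k\le n'}|w(k)-w(n)|^2\le4L^3\,EG+C\eta L^3. \tag{5}$$

*Step 2. Escape.* Let $w^*$ be an equilibrium which is not stable. We claim that there are $\delta,c>0$ such that, for large $n$, a run with $w(n)\in B(w^*,\delta/2)$ leaves $B(w^*,\delta)$ by time $n'$ with probability at least $c/L$.

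Write $X=X_++X_-$ for the orthogonal splitting along the positive and the nonpositive eigenvalues of $H=h'(w^*)$. Take two independent runs $w,\tilde w$ from the same point at time $n$, and put $X=(w-\tilde w)/\sqrt\eta$. While both are in the ball,

$$\Delta X=\eta(k)(HX+e)+\eta(k)\eta^{-1/2}(\zeta-\tilde\zeta),\qquad|e|\le o(1)|X|,$$

where $o(1)\to0$ as $\delta\to0$. Also $|X|\le C\eta^{-1/2}$ and $|\Delta X|\le C\eta^{1/2}$.

At $w^*$ the covariance of $\zeta$ is block diagonal, with positive definite blocks $\int_{\Pi_i}(x-w_i^*)(x-w_i^*)^Tf$. By continuity we can fix $\lambda\in(0,1]$ such that, near $w^*$, the conditional mean of $|(\zeta-\tilde\zeta)_+|^2-\lambda|(\zeta-\tilde\zeta)_-|^2$ is at least $c$. Put

$$Y=1+|X_+|^2,\qquad U=Y-\lambda|X_-|^2.$$

Let $\tau$ be the first time at which $U\le0$, or one of the runs is outside the ball, or the block ends. Before $\tau$ we have $|X|^2\le CY$. Hence, for small $\delta$ and large $n$, the conditional mean of $\Delta U$ is at least

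$$\eta(k)\big(c|X_+|^2+c-(o(1)+C\eta)|X|^2\big)\ge c'\eta(k)Y.$$

Moreover $(\Delta U)^2\le C\eta(k)Y$ and $|\Delta U|\le C$.

Now use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $U\le Y$. For a large constant $b$, the increments of $\log(1+U/b)$ before $\tau$ have conditional mean at least $c\eta(k)$. Therefore

$$E\log(1+U(\tau)/b)\ge\log(1+1/b)+c\,E\sum_{n\le k<\tau}\eta(k).$$

The logarithm on the left is at most $CL$, and it is nonpositive when $U(\tau)\le0$. It follows that $P(U(\tau)>0)\ge c/L$ and $P(\tau=n')\le C/L^2$. So one of the two runs leaves the ball with probability at least $c/(2L)$. They have the same law, which proves the claim.

*Step 3. Descent.* We show that, for large $n$,

$$EG\ge cL^{-4}\qquad\text{whenever }D(w(n))>D_N^++\epsilon. \tag{6}$$

The equilibria with $D\ge D_N^++\epsilon/2$ form a compact set, and none of them is stable. Cover this set by finitely many open balls $B(w^j,\delta_j/4)$, with $\delta_j$ as in Step 2. If $w(n)$ lies in some $B(w^j,\delta_j/2)$, then (6) follows from Step 2 and (5).

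Otherwise, Lemma 2 and the uniform continuity of $D$ give fixed $\delta_0,c>0$ such that $|h|\ge c$ on $B(w(n),\delta_0)\cap\mathcal W$. If the run leaves this ball during the block with probability at least $1/2$, we use (5). If not, then $EG\ge cL^3$.

*Step 4. Conclusion.* Let $Z(n)=(D(w(n))-D_N^+-\epsilon)_+$. By (4),

$$Z(n')\le Z(n)-\min\{Z(n),2G\}+T.$$

Since $Z\le C$ and $G\le CL^3$, the minimum is at least $cL^{-3}Z(n)G$. Using (6) and removing the conditioning, we obtain

$$EZ(n')\le(1-cL^{-7})\,EZ(n)+C(\eta L^3)^{1/2}.$$

The last term is $o(L^{-7})$. At least $cn^{1-\alpha}/\log^3n$ consecutive blocks precede time $n$, so the sum of $L^{-7}$ over the blocks diverges. Thus $EZ\to0$ at the ends of the blocks, and by (4) also inside them. As $\epsilon$ is arbitrary, the first assertion follows.

Under (II), inequality (2) makes $D(w(n))+C\sum_{k\ge n}\eta^2(k)$ a nonnegative supermartingale. It converges almost surely, which gives the second assertion. ∎

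### 2.2. Examples

It remains to estimate $D_N^+$. Two examples show what such an estimate must use.

**EXAMPLE 1.** Let $f=1$ on $[0,1]^2$ and $w_i=((2i-1)/(2N),1/2)$. The cells are vertical strips, and $w$ is an equilibrium with $D(w)>1/12$ for every $N$. So the equation $h=0$ alone does not even force the distortion to tend to zero. For an inner strip, the vertical entry of (3) equals $N/6-1/N$. This equilibrium is therefore unstable for $N\ge3$.

**EXAMPLE 2.** Let $N=3$ and $f=(1-t)f_0+t$ on $[0,1]^2$, where $f_0$ consists of three equal bumps of small radius $s$ at $(0.1,0.5)$, $(0.8,0.4)$ and $(0.8,0.6)$. Place two units optimally for the first bump, and the third at the centroid of the other two. For $t=0$ these configurations form a compact set, near which all other configurations have larger distortion. Hence a local minimum with $D\ge c$ persists for small $t>0$, while $\min D=O(s^2+t)$. This familiar obstruction (compare [12]) shows that our constants have to depend on $f$.

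## 3. A BOUND FOR THE METASTABLE STATES

From now on, **no constant depends on $N$ or on the equilibrium**.

### 3.1. The General Case

**DEFINITION 4.** *Let $R_i=\max_{x\in\Pi_i}|x-w_i|$. An equilibrium is $\kappa$-regular if $B(w_i,R_i/\kappa)\subset\Pi_i$ for every $i$.*

**LEMMA 5.** *There is $\kappa=\kappa(\Omega,f)$ such that every stable equilibrium is $\kappa$-regular.*

PROOF. Move the origin to $w_i$, and write $\Pi=\Pi_i$, $R=R_i$ and $r=\operatorname{dist}(0,\partial\Pi)$. Let $\Gamma=\partial\Pi\setminus\partial\Omega$, with outer normal $\nu$. On the face shared with $\Pi_j$ we have $|w_j|=2x\cdot\nu$. The trace of (3) is nonpositive, so

$$\int_\Gamma\frac{|x|^2}{x\cdot\nu}\,dS\le C|\Pi|.$$

Since $\int_\Gamma x\cdot\nu\,dS\le M|\Pi|$, the Cauchy–Schwarz inequality gives

$$\int_\Gamma|x|\,dS\le C|\Pi|. \tag{7}$$

Choose a unit vector $e$ with $x\cdot e\le r$ on $\Pi$. The centroid condition gives $\int_\Pi(x\cdot e)_-f=\int_\Pi(x\cdot e)_+f\le Cr|\Pi|$. If $x_0\in\Pi$ and $x_0\cdot e=-t$, then $x\cdot e\le(r-t)/2$ on the subset $(x_0+\Pi)/2$, which has volume $2^{-M}|\Pi|$. Hence $t\le Cr$, and $\Pi$ lies in a slab of width $Cr$ normal to $e$.

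Some coordinate of $e$ has modulus at least $M^{-1/2}$. All chords of $\Pi$ in that coordinate direction thus have length at most $\ell=C'r$. If $\ell$ is at least the shortest side of $\Omega$, then $R\le\operatorname{diam}\Omega\le Cr$ and we are done. Otherwise almost every such chord has an endpoint on $\Gamma$. Integrating over the chords and using (7), we get

$$\int_\Pi|x|\,dx\le\ell\int_\Gamma|x|\,dS+\ell\,|\Pi|\le Cr|\Pi|.$$

On the other hand, if $x_1\in\Pi$ and $|x_1|=R$, then $|x|\ge R/2$ on the subset $(3x_1+\Pi)/4$. The left side is therefore at least $cR|\Pi|$, and $R\le Cr$. ∎

Round cells could still have very different sizes. Nearly all units might, for instance, accumulate in a geometric spiral around one point. We now show that the balance of forces prevents this.

Reflect $f$ and the units repeatedly in the faces of $\Omega$. We obtain a periodic, positive, Lipschitz function $f$ on $\mathbb R^M$ and a periodic set of units $(w_j)$. The folding map onto $\Omega$ does not increase distances, so the new Voronoi cells are the reflected copies of the old ones. Each unit is still the centroid of its cell, and regularity is preserved. Put

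$$\rho(x)=\min_j|x-w_j|.$$

Take any unit as the origin, call it $w_0=0$, and define

$$\psi(x)=|x|^2-\rho(x)^2=\max_j\,(2x\cdot w_j-|w_j|^2)\ge0,$$

$$v_s=(s^2-\psi)_+-(s^2-|x|^2)_+,\qquad I(s)=\int v_sf\,dx,$$

$$Q_j(s)=-\int_{\Pi_j\cap\{\psi<s^2\}}w_j\cdot(x-w_j)\,f\,dx.$$

The quantity $I(s)$ measures the distortion at distances up to about $s$. The next lemma is a scaling identity of Pohozaev type. The point of cutting off with $\psi$ is that $\psi$ is affine on each cell. This gives the contribution of every cell a sign, however large the cell is.

**LEMMA 6 (Monotonicity formula).** *Let the equilibrium be $\kappa$-regular, and put $A=2(1+\kappa)$, $\Lambda=A\|\nabla f/f\|_\infty$ and $J(s)=s^{-M-2}e^{-\Lambda s}I(s)$. Then $Q_j\ge0$ for all $j$. For $s\ge R_0$,*

$$\int_{B(0,s)}\rho^2f\le I(s)\le\int_{B(0,As)}\rho^2f, \tag{8}$$

*and, for almost all such $s$,*

$$J'(s)\le-2s^{-M-3}e^{-\Lambda s}\sum_jQ_j(s)\le0. \tag{9}$$

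PROOF. On $\Pi_j$ we have $\psi=|w_j|^2+2Y_j$, where $Y_j=w_j\cdot(x-w_j)$ satisfies $\int_{\Pi_j}Y_jf=0$. A function of mean zero has a nonpositive integral over each of its sublevel sets. Hence $Q_j\ge0$.

A cell contains no other unit, so regularity gives

$$R_0\le\kappa|w_j|,\qquad R_j\le\kappa|w_j|\qquad(j\ne0). \tag{10}$$

Let $|x|>2R_0$. Then $x/2\in\Pi_j$ for some $j\ne0$, so $x\cdot w_j\ge|w_j|^2$ and $|x|/2\le(1+\kappa)|w_j|$. Consequently

$$\psi(x)\ge2x\cdot w_j-|w_j|^2\ge|w_j|^2\ge|x|^2/A^2. \tag{11}$$

Thus $v_s$ vanishes outside $B(0,As)$ when $s\ge R_0$. Also $0\le v_s\le\rho^2$, with $v_s=\rho^2$ on $B(0,s)$. This proves (8).

The function $(s^2-|x|^2)_+$ is homogeneous of degree two in $(x,s)$. A direct computation for the other term of $v_s$ gives, almost everywhere on $\Pi_j$,

$$x\cdot\nabla v_s+s\,\partial_sv_s-2v_s=2Y_j\mathbf 1_{\{\psi<s^2\}}.$$

The function $v_s$ is locally Lipschitz in $(x,s)$. Multiplying by $f$ and integrating by parts, we obtain

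$$sI'(s)-(M+2)I(s)=-2\sum_jQ_j(s)+\int v_s\,x\cdot\nabla f\,dx.$$

The last integral is at most $\Lambda sI(s)$, and (9) follows. ∎

**THEOREM 7.** *There are $\beta\in(0,1)$ and $C$, depending only on $\Omega,f,\kappa$, such that every $\kappa$-regular equilibrium, extended by reflection, satisfies*

$$R_j\le C\,R_i^{\beta}\,|w_j-w_i|^{1-\beta}\qquad(i\ne j). \tag{12}$$

*In particular, $\max_jR_j\le CN^{-\beta/M}$ and $D(w)\le CN^{-2\beta/M}$.*

PROOF. By symmetry we may take $i=0$ and $w_0=0\in\Omega$. Let $0<\delta\le1$; the constants below do not depend on $\delta$. Put

$$t_j=R_j^{M+2}\max\{R_0,|w_j|\}^{\delta-M-2}.$$

Multiply (9) by $s^\delta$ and integrate by parts on $[R_0,\infty)$:

$$2\sum_j\int_{R_0}^\infty s^{\delta-M-3}e^{-\Lambda s}Q_j\,ds\le R_0^\delta J(R_0)+\delta\int_{R_0}^\infty s^{\delta-1}J\,ds.$$

Since $\rho(x)\le|x|$, (8) gives $J(R_0)\le C$. A cell meeting $B(0,As)$ has $|w_j|\le2As$, so (8) also gives $I(s)\le C\sum_{|w_j|\le2As}R_j^{M+2}$. Hence

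$$\sum_j\int_{R_0}^\infty s^{\delta-M-3}e^{-\Lambda s}Q_j\,ds\le CR_0^\delta+C\delta\sum_jt_j. \tag{13}$$

Write $\sum t_j=S_1+S_2+S_3$. Here $S_1$ is the sum over $|w_j|\le2AR_0$, $S_2$ is the sum over $2AR_0<|w_j|\le\operatorname{diam}\Omega$, and $S_3$ is the rest.

By (10), the cells in $S_1$ lie in a ball of radius $CR_0$. Comparing volumes gives $S_1\le CR_0^\delta$. Each original unit has one copy in each reflected box, and $M+2-\delta\ge M+1$. Therefore

$$S_3\le C\sum_{w_j\in\Omega}R_j^{M+2}\le C(S_1+S_2).$$

Now consider a cell in $S_2$. On it, $AR_0<|w_j|/2\le|x|\le A|w_j|$. By (11), $R_0^2\le\psi\le A^2|w_j|^2$ there, so $Q_j$ vanishes outside $[R_0,A|w_j|]$. Fubini's theorem, the centroid condition and regularity give

$$\int_0^\infty2s\,Q_j(s)\,ds=\int_{\Pi_j}Y_j\psi f=2\int_{\Pi_j}Y_j^2f\ge c\,|w_j|^2R_j^{M+2}.$$

This cell thus contributes at least $ct_j$ to the left side of (13). We arrive at

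$$cS_2\le CR_0^\delta+C\delta S_2.$$

The sum $S_2$ is finite. Fixing $\delta$ small, we get $S_2\le CR_0^\delta$, and then $\sum_jt_j\le CR_0^\delta$. Together with (10), this proves (12) with $\beta=\delta/(M+2)$.

Finally, $\Omega$ contains $N$ disjoint balls of radii $R_i/\kappa$, so $\min_iR_i\le CN^{-1/M}$. Apply (12) with the smallest cell as $i$, and use $D\le\max_jR_j^2$. ∎

Lemma 5 and Theorems 3 and 7 have the following consequence.

**COROLLARY 8.** *In every dimension $M\ge2$ there are $\beta,C>0$, depending only on $\Omega$ and $f$, such that $D_N^+\le CN^{-2\beta/M}$. Under (III), $P\big(D(w(n))\le2CN^{-2\beta/M}\big)\to1$ for every $w(0)\in\mathcal W$.*

### 3.2. The Planar Case

Let $M=2$, and identify the plane with $\mathbb C$. Subscripts $z,\bar z$ denote complex derivatives. "Periodic" refers to the period lattice of the reflected configuration, and $\mathbb T$ is a period rectangle containing $\Omega$.

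We use two results from the theory of quasiconformal maps. Let $0\le k<1$ and $K=(1+k)/(1-k)$.

**(A)** If $\mu$ is smooth on $\mathbb C$ and $|\mu|\le k$, then $\Phi_{\bar z}=\mu\Phi_z$ has a solution which is a smooth $K$-quasiconformal diffeomorphism of $\mathbb C$. It is unique up to $\Phi\mapsto a\Phi+b$. See [14, Chapters 5 and 15].

**(B)** (Astala [13]; see [14, Chapter 13].) For every $K$-quasiconformal homeomorphism $\Phi$ of $\mathbb C$, every disc $B$, and every measurable $S\subset B$,

$$\frac{|\Phi(S)|}{|\Phi(B)|}\ge c(K)\Big(\frac{|S|}{|B|}\Big)^K.$$

The next lemma combines (B) with the classical integrating factor for the Beltrami equation.

**LEMMA 9.** *Let $p,q$ be smooth periodic complex functions such that $p$ has no zeros and*

$$|q|\le k|p|,\qquad|p_{\bar z}+q_z|\le\ell|p|,\qquad k<\tfrac12.$$

*Then $\int_{\mathbb T}|p|\cdot\int_{\mathbb T}|p|^{-1}\le C(k,\ell,\mathbb T)$.*

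PROOF. Take $\Phi$ from (A) with $\mu=-q/p$. Here $K<3$. For each nonzero period $\tau$, uniqueness gives $\Phi(z+\tau)=a\Phi(z)+b$. This affine map has no fixed point, so $a=1$ and $\Phi_z$ is periodic.

Write $\Phi_z=e^up$ with $u$ smooth on $\mathbb C$. Then $u$ is a periodic function plus a linear function with purely imaginary values. We have $\Phi_{\bar z}=-e^uq$, and equality of the mixed derivatives gives

$$u_{\bar z}-\mu u_z=-(p_{\bar z}+q_z)/p.$$

The Fourier coefficients of $u_z$ and $u_{\bar z}$ have equal moduli, including those of index zero. Thus $u_z=\mathcal Bu_{\bar z}$, where $\mathcal B$ acts as the periodic Beurling transform on functions of mean zero, and as a unimodular number on constants. It is an isometry of $L^2(\mathbb T)$ and has norm at most $C$ on $L^4(\mathbb T)$.

By interpolation, its norm on $L^m(\mathbb T)$ is at most $3/2$ for a fixed $m>2$. As $k<1/2$, we get $\|\nabla u\|_{L^m}\le C\ell$. By Morrey's inequality, the oscillation of $\operatorname{Re}u$ is at most $C\ell$. After multiplying $\Phi$ by a constant, we therefore have

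$$c\,J_\Phi^{1/2}\le|p|\le C\,J_\Phi^{1/2},\qquad J_\Phi=(1-|\mu|^2)|\Phi_z|^2.$$

Fix a disc $B\supset\mathbb T$, and let $\bar J$ be the mean of $J_\Phi$ on $B$. Applying (B) to $S=B\cap\{J_\Phi<t\bar J\}$ gives $|S|\le Ct^{1/(K-1)}$. (We may assume $k>0$.) Since $1/(K-1)>1/2$, it follows that $\int_BJ_\Phi^{-1/2}\le C\bar J^{-1/2}$. The Cauchy–Schwarz inequality gives $\int_BJ_\Phi^{1/2}\le C\bar J^{1/2}$. Multiplying the two bounds finishes the proof. ∎

**THEOREM 10.** *If $M=2$, every $\kappa$-regular equilibrium satisfies $D(w)\le C(\Omega,f,\kappa)/N$.*

PROOF. *Step 1. Pressure and shear.* For $x\in\Pi_j$ put $w(x)=w_j$ and $y(x)=x-w_j\in\mathbb C$. For a locally integrable function $g$, define $\mathcal Sg$ by

$$\int\varphi\,\mathcal Sg\,dx=\int\!\!\int_0^1\varphi\big(w(x)+ty(x)\big)\,g(x)\,dt\,dx.$$

This spreads the mass at $x$ along the segment from $x$ to its unit, as in the Irving–Kirkwood construction of a stress tensor [19]. By Fubini's theorem $\mathcal Sg$ is a locally integrable function, and $|\mathcal Sg|\le\mathcal S|g|$. Since the cells are convex, $\mathcal S$ preserves the integral over each of them.With $y^2$ denoting the complex square, set

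$$p=\rho^2f+\mathcal S(|y|^2f),\qquad q=\mathcal S(y^2f).$$

These functions are periodic, and $|q|\le p$. For a smooth compactly supported $\varphi$, we have $\frac{d}{dt}\varphi(w+ty)=y\varphi_z+\bar y\varphi_{\bar z}$. Hence

$$\int(p\varphi_{\bar z}+q\varphi_z)=\int\Big(\rho^2\varphi_{\bar z}+y\big(\varphi(x)-\varphi(w(x))\big)\Big)f=\int(\rho^2\varphi)_{\bar z}\,f.$$

The last equality uses $\int_{\Pi_j}yf=0$ and $(\rho^2)_{\bar z}=y$. So, in the sense of distributions,

$$p_{\bar z}+q_z=\rho^2f_{\bar z},\qquad\text{and}\qquad|\rho^2f_{\bar z}|\le Cp. \tag{14}$$

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the real matrix $\int_{\Pi_j}yy^Tf$. Then

$$\int_{\Pi_j}p=2\int_{\Pi_j}\rho^2f=2(\lambda_1+\lambda_2),\qquad\Big|\int_{\Pi_j}q\Big|=\lambda_1-\lambda_2.$$

Regularity gives $\lambda_2\ge cR_j^4\ge c'\lambda_1$. Thus there is $k_0=k_0(f,\kappa)$ with

$$\Big|\int_{\Pi_j}q\Big|\le k_0\int_{\Pi_j}p\quad\text{for all }j,\qquad k_0<\tfrac12. \tag{15}$$

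To apply Lemma 9, we must turn (15) into a pointwise inequality without losing (14).

*Step 2. A slowly varying scale.* Let $\theta>0$ be small. Constants depending on $\theta$ are marked by a subscript. The function

$$r_0(x)=\max_j\big(R_j/\theta-\theta|x-w_j|\big)$$

is periodic and $\theta$-Lipschitz, and $r_0\ge R_i/(2\theta)$ on $\Pi_i$. By (12) and Young's inequality, $R_j\le\theta^2|w_j-w_i|+C_\theta R_i$. Hence $r_0\le C_\theta R_i$ on $\Pi_i$. Convolving $r_0$ with a sufficiently narrow kernel gives a smooth periodic function $r$ with

$$|\nabla r|\le\theta,\qquad R_i/(4\theta)\le r\le C_\theta R_i\quad\text{on }\Pi_i. \tag{16}$$

By Theorem 7, $r\le1$ when $N\ge N_\theta$. We may assume this, because $D\le(\operatorname{diam}\Omega)^2$ takes care of smaller $N$.

Fix a smooth probability density $\chi$, supported in the unit disc and positive on the closed disc of radius $1/2$. Put

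$$\hat p(x)=\int p(x+r(x)v)\chi(v)\,dv,\qquad\hat q(x)=\int q(x+r(x)v)\chi(v)\,dv.$$

Let $x\in\Pi_i$ and $r=r(x)$. By (16), every cell meeting $B(x,r)$ has $R_j\le8\theta r$, and for small $\theta$ it lies in $B(w_i,2r)$. For small $\theta$ we also have $R_i\le r/(4A)$ and $B(w_i,r/4)\subset B(x,r/2)$. Apply Lemma 6 with origin $w_i$ at the radii $r/(4A)$ and $2r$. It gives

$$\sum_{\Pi_j\cap B(x,r)\ne\emptyset}\int_{\Pi_j}p\le2\int_{B(w_i,2r)}\rho^2f\le C\int_{B(w_i,r/4)}\rho^2f\le Cr^2\hat p(x), \tag{17}$$

with $C$ independent of $\theta$.

On each of these cells, the kernel $r^{-2}\chi((\cdot-x)/r)$ oscillates by at most $C\theta r^{-2}$. From (15) and (17) we conclude that

$$|\hat q|\le(k_0+C\theta)\,\hat p. \tag{18}$$

Since $\rho\le2r$ on $B(w_i,2r)$, the first inequality in (17) also yields

$$0<\hat p\le Cr^2\le C_\theta R_i^2\quad\text{on }\Pi_i. \tag{19}$$

*Step 3. Smoothing.* Consider the differential form $\omega=p\,dz-q\,d\bar z$. Equation (14) says that $d\omega=\rho^2f_{\bar z}\,d\bar z\wedge dz$. For $|v|\le1$, the map $T_v(x)=x+r(x)v$ is a diffeomorphism commuting with the periods, and $\|DT_v-\mathrm{Id}\|\le\theta$. Following de Rham's method of regularization [20], define

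$$\tilde\omega=\int T_v^*\omega\ \chi(v)\,dv=\tilde p\,dz-\tilde q\,d\bar z.$$

The substitution $x'=x+r(x)v$ shows that $\tilde p$ and $\tilde q$ are smooth. They are periodic, and

$$|\tilde p-\hat p|+|\tilde q-\hat q|\le C\theta\hat p.$$

Pullback commutes with $d$, so (14) gives $|\tilde p_{\bar z}+\tilde q_z|\le C\hat p$.

In view of (18), we can now fix $\theta$, depending only on $\Omega,f,\kappa$, so that $\hat p/2\le|\tilde p|\le2\hat p$ and $|\tilde q|\le k|\tilde p|$ with $k=(k_0+\frac12)/2<\frac12$. Lemma 9 then gives

$$\int_{\mathbb T}\hat p\cdot\int_{\mathbb T}\hat p^{-1}\le C. \tag{20}$$

*Step 4. Counting the units.* The Jacobian of $T_v$ is at most 2. Hence

$$\int_{\mathbb T}\hat p\ge\frac12\int_{\mathbb T}p\ge D(w).$$

By (19) and regularity, $\int_{\Pi_i}\hat p^{-1}\ge c|\Pi_i|/R_i^2\ge c'$ for each cell. Therefore $\int_{\mathbb T}\hat p^{-1}\ge c'N$, and (20) becomes $ND(w)\le C$. ∎

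We can now state the main result.

**THEOREM 11.** *Let $\Omega$ be a rectangle in the plane and $f$ a positive Lipschitz density on $\Omega$. There is a constant $C=C(\Omega,f)$ with the following properties for every $N\ge1$.*

*(i) Every stable equilibrium $w$, and in particular every local minimum of $D$, satisfies*

$$D(w)\le C\min_{\Omega^N}D.$$

*(ii) If the VLRPs satisfy (III), then, from any distinct initial weights in $\Omega$, the algorithm (1) satisfies*

$$\lim_{n\to\infty}P\Big(D(w(n))\le C\min_{\Omega^N}D\Big)=1.$$

*(iii) If they satisfy (II) and (III), then, from the same initial weights, almost surely*

$$\lim_{n\to\infty}D(w(n))\le C\min_{\Omega^N}D.$$

PROOF. Lemma 5 and Theorem 10 give $D_N^+\le C/N$. Any $N$ discs of squared radius $(2\pi N\max f)^{-1}$ carry probability at most $1/2$. Hence $\min D\ge(4\pi N\max f)^{-1}$, which proves (i). After doubling $C$, parts (ii) and (iii) follow from Theorem 3. ∎

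**REMARK 1.** The value $1/2$ is the limit of the method of Lemma 9. The functions $p=|z|^2$ and $q=-z^2/2$ satisfy $p_{\bar z}+q_z=0$ and $|q|=p/2$, yet $1/p$ is not integrable at the origin. Every equilibrium satisfies (15) with $k_0$ replaced by $1/2$, and the strips of Example 1 approach equality. This is why the proof uses both stability and the sharp exponent in (B).

**REMARK 2.** Lemma 5 uses only the diagonal blocks of $h'$. So Theorem 11(i) holds for every equilibrium that cannot be improved by a small move of a single unit.

## 4. CONCLUSIONS

Feng and Tirozzi sought learning rates that would keep competitive learning out of useless local minima. For a positive Lipschitz density on a rectangle, we have shown that all local minima have distortion of the optimal order $1/N$. The unmodified algorithm attains this order with the power rates $n^{-\alpha}$, $0<\alpha<1$, and with logarithmic rates, for which no lower bound on the constant $\gamma$ is needed. On this class of problems, annealing to the global minimum can improve the limiting distortion by at most a factor independent of $N$.

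Several questions remain. For $M\ge3$ we have proved decay at some power of $N$, but not at the optimal order $N^{-2/M}$. Our constant is not explicit, and we give no bound on the learning time as a function of $N$. The reflection argument restricts us to boxes, and condition (III) excludes $\eta(n)=\gamma/n$. Finally, the Kohonen algorithm with neighbors is not a gradient descent on $D$, and we do not know whether its equilibria obey a counterpart of Lemma 6.

## REFERENCES

1. J.F. Feng and B. Tirozzi, Convergence theorems for the Kohonen feature mapping algorithms with VLRPs, *Computers Math. Applic.* **33** (3), 45–63, (1997).
2. G. Pagès, A space quantization method for numerical integration, *J. Comput. Appl. Math.* **89**, 1–38, (1998).
3. M. Cottrell, J.C. Fort and G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing* **21**, 119–138, (1998).
4. G. So, G. Mahajan and S. Dasgupta, Convergence of online $k$-means, arXiv:2202.10640, (2022).
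5. T.M. Heskes, E.T.P. Slijpen and B. Kappen, Cooling schedules for learning in neural networks, *Phys. Rev. E* **47**, 4457–4464, (1993).
6. W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, What is the long-run distribution of stochastic gradient descent? A large deviations analysis, arXiv:2406.09241, (2024).
7. S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer-Verlag, Berlin, (2000).
8. P.M. Gruber, Optimum quantization and its applications, *Adv. Math.* **186**, 456–497, (2004).
9. J.C. Kieffer, Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, *IEEE Trans. Inform. Theory* **29**, 42–47, (1983).
10. E. Caglioti, F. Golse and M. Iacobelli, Quantization of probability distributions and gradient flows in space dimension 2, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **35**, 1531–1555, (2018).
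11. Q. Mérigot, F. Santambrogio and C. Sarrazin, Non-asymptotic convergence bounds for Wasserstein approximation using point clouds, *Advances in Neural Information Processing Systems* **34**, (2021).
12. T. Kanungo, D.M. Mount, N.S. Netanyahu, C.D. Piatko, R. Silverman and A.Y. Wu, A local search approximation algorithm for $k$-means clustering, *Comput. Geom.* **28**, 89–112, (2004).
13. K. Astala, Area distortion of quasiconformal mappings, *Acta Math.* **173**, 37–60, (1994).
14. K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton Univ. Press, (2009).
15. D. Pollard, A central limit theorem for $k$-means clustering, *Ann. Probab.* **10**, 919–926, (1982).
16. Q. Du, V. Faber and M. Gunzburger, Centroidal Voronoi tessellations: Applications and algorithms, *SIAM Review* **41**, 637–676, (1999).
17. R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* **18**, 698–712, (1990).
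18. C. Jin, P. Netrapalli, R. Ge, S.M. Kakade and M.I. Jordan, On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points, *J. ACM* **68** (2), (2021).
19. J.H. Irving and J.G. Kirkwood, The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics, *J. Chem. Phys.* **18**, 817–829, (1950).
20. G. de Rham, *Differentiable Manifolds*, Springer-Verlag, Berlin, (1984).
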